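# The Price of Distributional Robustness in Non-convex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) replaces the average of $N$ training losses by their worst reweighting under a $\psi$-divergence penalty of strength $\lambda$. For non-convex, Lipschitz, smooth losses and a smooth conjugate $\psi^*$, Zhang et al. (2025) reach an $\epsilon$-stationary point with $\mathcal O(N\epsilon^{-2})$ sample gradients, or with $\mathcal O(\epsilon^{-3})$ if the loss has bounded variance. We study how far these results can be improved when only queries to individual losses are counted. We give an algorithm that uses
$$\mathcal O\big(\sqrt N\,\epsilon^{-2}+N\lambda^{-1/(2\kappa)}\epsilon^{-2+1/\kappa}\big)$$
queries plus logarithmically many data passes. Here $\kappa=2$ for smooth conjugates and for KL, and $\kappa=\max\{k,2\}$ for the Cressie–Read divergence of index $k>1$.

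We prove a matching lower bound for randomized algorithms in high dimension. It requires that $\psi$ be finite near $1$, that $N\gtrsim\log(1/\epsilon)$, that the bound exceed a constant number of passes, and that the Lipschitz and variance bounds exceed explicit thresholds. Constant thresholds suffice when $\kappa=2$, $\lambda\ge\epsilon^2$ and $N\le\epsilon^{-2/3}$, and also when $k>2$, $\lambda=1$ and $N\le\epsilon^{-2+4/k}$. In the latter case, every larger $N$ requires $\Omega(\epsilon^{-4+5/k})$ queries. Hence the dataset-independent rate $\mathcal O(\epsilon^{-3})$ cannot be extended to Cressie–Read indices $k>5$.

## 1 Introduction

Empirical risk minimization (ERM) gives all training samples the same weight, so its solution can be fragile when the test distribution differs from the training distribution. DRO lets an adversary choose the weights. Given losses $\ell=(\ell_1,\dots,\ell_N)$, the penalized problem (Levy et al., 2020; Jin et al., 2021) is
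$$\inf_x\ \Psi(x):=R(\ell(x)),\qquad R(v):=\max_{q\ge0,\ \sum_iq_i=1}\Big\{\langle q,v\rangle-\frac\lambda N\sum_{i=1}^N\psi(Nq_i)\Big\}.\tag{1}$$

Zhang et al. (2025) study the dual of (1) for $G$-Lipschitz, $L$-smooth losses and an $M$-smooth conjugate. By treating the model and the dual variable separately, they obtain a full-batch method with $\mathcal O(\epsilon^{-2})$ passes and a variance-reduced method with $\mathcal O(\epsilon^{-3})$ sample gradients. Both bounds grow with the curvature $G^2M/\lambda$. They list the Cressie–Read family among their examples, although for $k>1$ its conjugate is smooth only at $k=2$.

For ERM with initial gap $\Delta$, the optimal number of queries is $\Theta(N+\sqrt N\Delta L\epsilon^{-2})$ (Fang et al., 2018; Peng et al., 2026). This leads to our question: **How many more queries does robustness cost, and how does the cost depend on the divergence?**

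### 1.1 Our Contributions

We assign an *order* $\kappa\ge2$ to the divergence (Definition 2) and write
$$E=\frac{\Delta L}{\epsilon^2},\qquad \mu=\min\Big\{1,\Big(\frac{\epsilon^2}{\lambda L}\Big)^{1/(2\kappa)}\Big\}.\tag{2}$$

- We show that $\mathcal O((\sqrt N+N\mu)E)$ queries and logarithmically many extra passes suffice (Theorem 1). No variance bound is needed, and $G$ enters only through the logarithm. So for $N\le\mu^{-2}$, DRO costs no more than ERM, up to constants and those extra passes.

- We show that $\Omega((\sqrt N+N\mu)E)$ queries are necessary in high dimension (Theorem 2 and Corollary 1). This assumes that $N\gtrsim\log E$, that the bound exceeds a constant number of passes, and that $G$ and the variance bound exceed explicit thresholds. Under these conditions DRO is strictly harder than ERM once $N\gg\mu^{-2}$ and $\mu E\gg1$.

- We identify ranges of $N$ in which the bounds match with constant Lipschitz and variance bounds (Corollary 2). With such constants, $\lambda=1$ and Cressie–Read index $k>2$, every $N\ge\epsilon^{-2+4/k}$ requires $\Omega(\epsilon^{-4+5/k})$ queries.

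These are oracle bounds. Our algorithm stores all $N$ gradients at one point and solves explicit convex subproblems exactly, and we make no claim about its running time.

### 1.2 Related Works

**DRO.** *Dataset-independent rates:* Jin et al. (2021) obtained $\mathcal O(\epsilon^{-4})$ for smooth conjugates, and Zhang et al. (2025) improved this to $\mathcal O(\epsilon^{-3})$. When their assumptions hold and $N$ is very large, these bounds remain better than Theorem 1.

*Finite-sum rates:* General variance-reduced methods attain $\sqrt N\epsilon^{-2}$ with a factor polynomial in the smoothness constants (Fang et al., 2018; Condat & Richtárik, 2025; Khan & Xu, 2026). For the dual of (1), those constants include $G^2M/\lambda$. Zhou (2026) and Wu et al. (2026) prove lower bounds for general finite-sum minimax problems. These do not directly apply to (1), where the coupling is linear in $q$ and the penalty is known.

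**Composite optimization.** The prox-linear method linearizes the losses and keeps $R$ exact (Drusvyatskiy & Paquette, 2019). It avoids the curvature of $R$, but uses $\mathcal O(E)$ full passes. The variance-reduced versions of Zhang & Xiao (2022) treat a convex function of an average, which is a different structure.

Our algorithm combines the prox-linear model with three known ideas:

- recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018);
- reuse of stale derivatives (Doikov et al., 2023);
- sampling from weights frozen at the center of a ball (Carmon et al., 2021; Carmon & Hausler, 2022).

Our contribution is to determine how long the stale model remains usable.

**Lower bounds.** We use the hidden-chain method of Carmon et al. (2020) and Arjevani et al. (2023). The closest result is the $\Omega(\sqrt NE)$ bound of Peng et al. (2026) for ERM with individually smooth losses. We borrow their idea of spreading hidden information thinly over all components, and Theorem 2(b) is the DRO counterpart of their bound. To our knowledge, the term $N\mu E$ and the construction that forces it are new.

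## 2 Preliminaries

Unmarked norms are Euclidean or operator norms. The function $\psi$ is closed, convex and non-negative, with $\psi(1)=0$ and $\psi=+\infty$ on $(-\infty,0)$. Throughout, $\psi^*$ is finite and differentiable. Hence $\phi:=(\psi^*)'$ is continuous, non-negative and non-decreasing, with $\phi(0)=1$.

For $v\in\mathbb R^N$, continuity gives an $\eta\in[\min_iv_i,\max_iv_i]$ for which the numbers
$$q_i(v)=\frac1N\phi\Big(\frac{v_i-\eta}\lambda\Big)\tag{3}$$
sum to one. By Fenchel's inequality and its equality case, $q(v)$ is the unique maximizer in (1), and
$$R(v')\le\eta+\frac\lambda N\sum_i\psi^*\Big(\frac{v_i'-\eta}\lambda\Big)\quad\text{for all }v',\text{ with equality at }v'=v.\tag{4}$$
Thus $R$ is convex and differentiable with $\nabla R=q$. It is $1$-Lipschitz for $\|\cdot\|_\infty$, is at least the mean of its arguments, and satisfies $R(v+c\mathbf 1)=R(v)+c$.

**Assumption 1.** *Each $\ell_i:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and $L$-smooth, and $\Psi(0)-\inf\Psi\le\Delta$.*

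**Assumption 2.** *For every $x$, the variance of $\ell_i(x)$ over a uniform index $i$ is at most $\sigma^2$.*

The conditions on the losses are those of Zhang et al. (2025). Our upper bound uses only Assumption 1, and our hard instances satisfy both.

**Definition 1** (Query complexity). *A query $(i,x)$ returns $\ell_i(x)$ and $\nabla\ell_i(x)$. Let $\mathcal C$ be the least budget such that, in every dimension, some randomized algorithm within that budget outputs $x$ with $\|\nabla\Psi(x)\|\le\epsilon$, with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. The algorithm knows $\psi$ and all parameters.*

One query yields a sample gradient of the dual objective, so this model includes the methods of Zhang et al. (2025).

**Definition 2** (Order of a divergence). *Let $\kappa\ge2$ and $p=\kappa/(\kappa-1)$. We say that $\psi$ has upper order $\kappa$ if there is $A>0$ such that, for all $N,\lambda,v,\delta$,*
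$$R(v+\delta)-R(v)-\langle q(v),\delta\rangle\le A\lambda(\|\delta\|_\infty/\lambda)^p.\tag{5}$$
*It has order $\kappa$ if, in addition, there are $B,\omega_0>0$ such that each $\omega\in(0,\omega_0]$ admits $\beta,\bar\beta\in[-B,B]$ with*
$$\phi(\beta)+\phi(\bar\beta)=2,\qquad \phi(\beta-B\omega^{\kappa-1})+\omega\le\phi(\beta)\le\phi(\beta+B\omega^{\kappa-1})-\omega.\tag{6}$$

Condition (5) limits how quickly the weights react to the losses. Condition (6) says that they do react that quickly somewhere.

## 3 Main Results

### 3.1 Orders of Common Divergences

**Lemma 1.** *If $\psi^*$ is $M$-smooth, then $\psi$ has upper order $2$. If $\psi$ is also finite near $1$, it has order $2$. The Cressie–Read divergence of index $k>1$ has order $\max\{k,2\}$, and KL has order $2$.*

Appendix A.1 proves the lemma. Table 1 shows the resulting rates.

| Divergence | $\phi(t)$ | $\kappa$ | Extra cost $N\mu E$ |
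|---|---|---|---|
| $\chi^2$ | $(1+t)_+$ | $2$ | $N\epsilon^{-3/2}$ |
| KL-regularized CVaR | $\min\{e^t,\alpha^{-1}\}$ | $2$ | $N\epsilon^{-3/2}$ |
| KL | $e^t$ | $2$ | $N\epsilon^{-3/2}$ |
| Cressie–Read, $k>1$ | $(1+(k-1)t)_+^{1/(k-1)}$ | $\max\{k,2\}$ | $N\epsilon^{-2+1/\kappa}$ |

Table 1: The term added to the ERM complexity, for fixed $\Delta,L,\lambda$.

### 3.2 Upper Bound

Algorithm 1 runs in epochs. At the start of an epoch it linearizes all losses and freezes their worst-case weights $\bar q$. It then works on a surrogate $f+h$. The weighted sum $f=\sum_i\bar q_i\ell_i$ is $L$-smooth and is tracked by sampling. The function $h$ models the reaction of the weights. It may be highly curved, but it is convex and known, so it costs no queries. Set
$$r=\frac{\epsilon}{600L},\qquad K_0=A^{-1/(2p)}\Big(\frac{\lambda}{Lr^2}\Big)^{1/(2\kappa)},\qquad K=\max\big\{1,\lfloor\min\{\sqrt N,K_0\}\rfloor\big\}.\tag{7}$$
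Let $m_y(x)=\big(\ell_i(y)+\langle\nabla\ell_i(y),x-y\rangle\big)_{i\le N}$ denote the linearization of the losses at $y$.

---

**Algorithm 1** Lazy-Jacobian Spider

---

**Input:** $r$, $K$ and a number $J$ of refinement steps. Start with $x_0=0$.

1. Repeat for $\lceil4\Delta/(LKr^2)\rceil$ epochs:
   - Query all losses at $x_0$. Set $m=m_{x_0}$, $\bar q=q(\ell(x_0))$ and $\hat g_0=\sum_i\bar q_i\nabla\ell_i(x_0)$.
   - Define $h(x)=R(m(x))-\langle\bar q,m(x)\rangle$.
   - For $t=0,\dots,K-1$:
     - choose $x_{t+1}\in\arg\min_{\|x-x_t\|\le r}\{\langle\hat g_t,x\rangle+h(x)\}$;
     - draw a batch $\mathcal B$ of $K$ independent indices from $\bar q$;
     - set $\hat g_{t+1}=\hat g_t+\frac1K\sum_{i\in\mathcal B}(\nabla\ell_i(x_{t+1})-\nabla\ell_i(x_t))$.
   - Use $x_K$ as the next $x_0$.
2. Draw $y_0$ uniformly from the iterates $x_1,\dots,x_K$ of all epochs.
3. For $j=0,\dots,J-1$, query all losses at $y_j$ and let $y_{j+1}$ minimize
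$$U_j(y)=R(m_{y_j}(y))+\tfrac L2\|y-y_j\|^2+\tfrac{3L}2\|y-y_0\|^2.$$
4. Output $y_J$.

---

**Theorem 1.** *Let $\psi$ have upper order $\kappa$ and let Assumption 1 hold. For a suitable $J$, Algorithm 1 satisfies $\mathbb E\|\nabla\Psi(y_J)\|\le\epsilon/2$, and $y_J$ is $\epsilon$-stationary with probability at least $2/3$. The number of queries is*
$$\mathcal O\Big(\sqrt NE+N\mu E+N\log\Big(2+\frac G\epsilon+\frac{G^2}{\lambda L}\Big)\Big).$$
*The constant in the first term is universal. The others depend only on $A$ and $\kappa$.*

The proof in Appendix A.3 rests on the following guarantee for one epoch.

**Lemma 2.** *In the setting of Theorem 1, let $g_t=\sum_iq_i(m(x_t))\nabla\ell_i(x_t)$. For $1\le t\le K$ and all $y$,*
$$\Psi(y)\ge\Psi(x_t)-Lr^2+\langle g_t,y-x_t\rangle-\tfrac L2\|y-x_t\|^2.\tag{8}$$
*Moreover,*
$$\mathbb E\Big[\frac1K\sum_{t=1}^K\|g_t\|\Big]\le\frac{4\,\mathbb E[\Psi(x_0)-\Psi(x_K)]}{Kr}+48Lr.\tag{9}$$

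Appendix A.2 gives the details. The idea is that after $K$ steps, the stale losses are wrong by about $LK^2r^2$. By (5), the weights computed from them are still optimal up to $Lr^2$ as long as $K\le K_0$. A full pass is therefore needed only once every $\min\{\sqrt N,1/\mu\}$ steps, up to constants.

### 3.3 Lower Bound

**Theorem 2.** *Let $\psi$ have order $\kappa$. There are $c,C>0$, depending only on $\psi$, for which the following hold.*

*(a) Let $n$ be an integer with $C\log(2+E)\le n\le N/4$. Suppose that $\mu E\ge C$ and*
$$G^2\ge C\Big(\Delta L+\frac{n\epsilon^2}{\mu^4}\Big),\qquad\sigma\ge C\Big(\lambda+\frac{n\epsilon^2}{L\mu^4}\Big).\tag{10}$$
*Then $\mathcal C\ge c\,n\mu E$.*

*(b) Suppose that $C\log(2+E)\le N\le c\mu^{-2}$, $E\ge C\sqrt N$, $G^2\ge C(\Delta L+N\epsilon^2)$ and $\sigma\ge CN\epsilon^2/L$. Then $\mathcal C\ge c\sqrt NE$.*

Appendix A.6 completes the proof. Here we describe the construction in normalized units.

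#### 3.3.1 A Chain of Keys and Wells

The instance has $T$ stages. Stage $t$ has a hidden *key* $\xi_t\in\{\pm1\}^n$ and a hidden *target* $u_t\in\mathbb R^D$ of norm $\Lambda$. The variable is $x=(y,z_1,\dots,z_T)$, with $y\in\mathbb R^n$ and $z_t\in\mathbb R^D$.

Each loss holds at most one bit of the current key, and together the losses push $y$ toward that key. Once $y$ correlates with it, a well opens and draws $z_t$ to $u_t$. This long move smoothly replaces the key by the next one.

Fix a smooth non-decreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $W(s)=\int_{-\infty}^s\Gamma$, and define
$$S_t(y)=\frac1n\sum_{j=1}^n\xi_{tj}\tanh(4\sqrt n\,y_j),\qquad a_t=\Gamma(4S_t-2),$$
$$\zeta_t=\frac{\Lambda^2-\|z_t-u_t\|^2}{2\Lambda},\qquad\pi_t=\Gamma(8\zeta_t/\Lambda-2).$$
For a small universal constant $c_0\in(0,1)$, the part common to all losses is
$$F(x)=c_0\sum_{t=1}^T\Big[\sqrt{1+\|z_t\|^2}-5W(\zeta_t+3a_t-1)\Big].\tag{11}$$

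For $b\in\{0,1\}^T$, let $t(b)$ be the position of its first zero. Put $t(\mathbf 1)=T+1$ and $\xi_{T+1}=0$. The current key is
$$\gamma(z)=\sum_{b\in\{0,1\}^T}\Gamma\big(1-16\|\pi(z)-b\|^2\big)\,\xi_{t(b)}.\tag{12}$$
The summands have disjoint supports, so $\gamma(z)\in[-1,1]^n$. The losses are
$$\ell_i(x)=F(x)+\chi_i\big(y,\gamma_{j(i)}(z)\big),\tag{13}$$
where the smooth functions $\chi_i$ and the indices $j(i)$ do not depend on the hidden data. Thus $\Psi=F+P(y,\gamma(z))$, where $P(y,\gamma)=R\big((\chi_i(y,\gamma_{j(i)}))_i\big)$.

**Definition 3** (Decoder). *The family $(\chi_i)$ is a decoder if the following hold whenever $\gamma\in[-1,1]^n$ and $\|\nabla_yP(y,\gamma)\|\le1/100$.*

- *(D1) $\|\nabla_\gamma P(y,\gamma)\|_1\le72$.*
- *(D2) If $\gamma\in\{\pm1\}^n$, then $\gamma_jy_j\ge1/(2\sqrt n)$ for all but at most $n/10$ indices $j$.*

Call the keys *separated* if $\langle\xi_t,\xi_{t'}\rangle\le n/8$ for all $t\ne t'$.

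**Lemma 3.** *There are universal constants $c_0$ and $\Lambda_0\ge20$ such that, for $\Lambda\ge\Lambda_0$ and separated keys:*

*(i) With universal constants, $\|\nabla F\|=\mathcal O(\sqrt T)$, $\|\nabla^2F\|=\mathcal O(1)$, $\|\nabla\gamma_j\|=\mathcal O(\Lambda^{-1})$ and $\|\nabla^2\gamma_j\|=\mathcal O(\Lambda^{-2})$. Also $F(0)-\inf F\le3T\Lambda$.*

*(ii) If $(\chi_i)$ is a decoder, then $\|\nabla\Psi(x)\|>c_0/8$ whenever $\zeta_T<1$.*

**Lemma 4.** *Let $\Lambda\ge\Lambda_0$, $D=\lceil n\Lambda\rceil$ and $n\ge C\log(2T)$ for a large universal $C$. For every randomized algorithm making at most $nT/8$ queries, there are separated keys and targets such that, with probability at least $3/4$, all its query points and its output have $\zeta_T<1$.*

Appendices A.4 and A.5 prove these lemmas. The exponent comes from the following balance. Over distance $\Lambda$, a smooth loss can change unpredictably by $\Lambda^2$, while the objective falls by only $\mathcal O(\Lambda)$. A loss change of $\Lambda^2$ moves the weights by $\omega\approx(\Lambda^2/\lambda)^{1/(\kappa-1)}$. This forces $y$ to follow the key once $\omega\Lambda^2\gtrsim1$, which gives $\Lambda\approx\lambda^{1/(2\kappa)}$ in normalized units.

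#### 3.3.2 Consequences

**Corollary 1.** *Let $\psi$ have order $\kappa$, and let $C$ be large enough in terms of $\psi$. Suppose that $N\ge C\log(2+E)$, that $(N^{-1/2}+\mu)E\ge C$, and that (10) holds with $N$ in place of $n$. Then $\mathcal C=\Theta((\sqrt N+N\mu)E)$, up to the additive logarithmic term of Theorem 1.*

**Corollary 2.** *Let $\Delta=L=1$ and $G=\sigma=C$, where $C$ is a large enough constant depending on $\psi$. For all sufficiently small $\epsilon$:*

*(i) If $\psi$ has order $2$, $\lambda\ge\epsilon^2$ and $C\log(1/\epsilon)\le N\le\epsilon^{-2/3}$, then*
$$\mathcal C=\Theta\big(\sqrt N\epsilon^{-2}+N\lambda^{-1/4}\epsilon^{-3/2}\big).$$

*(ii) For Cressie–Read index $k>2$, $\lambda=1$ and $C\log(1/\epsilon)\le N\le\epsilon^{-2+4/k}$,*
$$\mathcal C=\Theta\big(\sqrt N\epsilon^{-2}+N\epsilon^{-2+1/k}\big).$$

*(iii) For Cressie–Read index $k>2$, $\lambda=1$ and every $N\ge\epsilon^{-2+4/k}$, we have $\mathcal C=\Omega(\epsilon^{-4+5/k})$.*

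Appendix A.7 derives both corollaries. Part (iii) does not contradict the theorems of Zhang et al. (2025), which assume a smooth conjugate. It shows that for $k>5$, no algorithm achieves their $\mathcal O(\epsilon^{-3})$ rate under their assumptions on the losses.

## 4 Conclusion

In the regime of Corollary 1, robustness adds $\Theta(N\mu E)$ queries to the cost of ERM, apart from logarithmically many passes. The exponent in $\mu$ is set by how quickly the worst-case weights react to the losses. For fixed $G$ and $\sigma$, our bounds need not match when $N$ lies beyond the ranges in Corollary 2. In particular, we do not determine whether $\epsilon^{-4+5/k}$ is the optimal dataset-independent rate for $k>5$.

## A Appendix

The left side of (5) is always at most $2\|\delta\|_\infty$. Under (5) it is therefore at most $\rho(\|\delta\|_\infty)$, where
$$\rho(t):=\min\{2t,\ A\lambda(t/\lambda)^p\}.$$
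This function is non-decreasing. Since $p\le2$, it satisfies $\rho(at)\le a^2\rho(t)$ for $a\ge1$.

### A.1 Proof of Lemma 1

*Condition (5).* Suppose that $|\phi(t)-\phi(t')|\le M|t-t'|^{p-1}$. Expanding (4) at $v'=v+\delta$ gives (5) with $A=M/p$. This covers smooth conjugates, with $p=2$. It also covers Cressie–Read indices $k\ge2$, with $p-1=1/(k-1)$ and $M=2$.

For $1\le k<2$, where $k=1$ denotes KL, we have $\phi'=\phi^{2-k}\le1+\phi$. Hence $\phi'(t+u)\le e(1+\phi(t))$ for $|u|\le1$. The numbers $\phi((v_i-\eta)/\lambda)$ average to one, so (4) gives (5) with $p=2$ and $A=e$ when $\|\delta\|_\infty\le\lambda$. For larger $\delta$, the bound $2\|\delta\|_\infty$ suffices.

*Condition (6).* For $\kappa=2$, it is enough to find $\beta$ such that $\phi'(\beta)>0$ and $2-\phi(\beta)$ lies in the range of $\phi$. Then (6) holds with $B\ge\max\{2/\phi'(\beta),|\beta|,|\bar\beta|\}$ and small $\omega_0$. For $1\le k\le2$, take $\beta=0$.

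If $\psi$ is finite near $1$, it has subgradients there, so the range of $\phi$ contains an interval $[1-c,1+c]$. If $\phi$ is also Lipschitz, it is absolutely continuous. It then has a positive derivative at some $\beta$ with $\phi(\beta)$ in that interval.

For $k>2$ and $\omega\le1$, the increasing part of $\phi$ has inverse $w\mapsto(w^{k-1}-1)/(k-1)$. Choose $\phi(\beta)=\omega$ and $\phi(\bar\beta)=2-\omega$. The values $0$ and $2\omega$ are attained within distance $2^{k-1}\omega^{k-1}$ of $\beta$, so $B=2^{k-1}$ works. ∎

### A.2 Proof of Lemma 2

Put $s=Kr$, $\tau=Ls^2/2$ and $q_t=q(m(x_t))$. All iterates lie within distance $s$ of $x_0$, so $\|\ell(x_t)-m(x_t)\|_\infty\le\tau$. We also have
$$\rho(\tau)\le Lr^2.\tag{14}$$
For $K=1$, this follows from $\rho(\tau)\le2\tau$. Otherwise $K\le K_0$, and it follows from $A\lambda(LK_0^2r^2/\lambda)^p=Lr^2$.

**Step 1: proof of (8).** Convexity and (14) give
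$$\Psi(y)\ge R(m(x_t))+\langle q_t,\ell(y)-m(x_t)\rangle,$$
$$\Psi(x_t)\le R(m(x_t))+\langle q_t,\ell(x_t)-m(x_t)\rangle+Lr^2.\tag{15}$$
Subtracting and using the $L$-smoothness of $\langle q_t,\ell(\cdot)\rangle$ proves (8).

**Step 2: descent of the surrogate.** Let $f=\langle\bar q,\ell\rangle$ and
$$\Phi=f+h=R(m)+\langle\bar q,\ell-m\rangle,$$
so that $\Phi(x_0)=\Psi(x_0)$. The error $\hat g_t-\nabla f(x_t)$ is a martingale starting at zero, and its increments have second moment at most $L^2r^2/K$. Its norm $e_t$ thus satisfies $\mathbb Ee_t\le Lr$ for $t\le K$.

Let $d_t=\hat g_t+\nabla h(x_{t+1})$. Optimality of $x_{t+1}$ gives $\langle d_t,x_{t+1}-x_t\rangle\le-r\|d_t\|$. Since $h$ is convex and $f$ is $L$-smooth,
$$\Phi(x_{t+1})-\Phi(x_t)\le-r\|d_t\|+re_t+Lr^2/2.$$
Also $\|d_t\|\ge\|\nabla\Phi(x_{t+1})\|-e_t-Lr$. With $Y_t=2re_t+\frac32Lr^2$, we obtain
$$r\|\nabla\Phi(x_{t+1})\|\le\Phi(x_t)-\Phi(x_{t+1})+Y_t.$$

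Let $Y=\sum_{t<K}Y_t$, so that $\mathbb EY\le\frac72Lrs$. Let $Z=\Phi(x_0)-\Phi(x_K)+Y$. This is the sum of the non-negative right-hand sides above, so
$$\sum_{t=1}^Kr\|\nabla\Phi(x_t)\|\le Z,\qquad\Phi(x_0)-\Phi(x_t)\le Z\quad(t\le K).\tag{16}$$

**Step 3: drift of the weights.** Write $\mathcal D(v,v')=R(v)-R(v')-\langle q(v'),v-v'\rangle$. For $a>0$ and $\delta=a\,\mathrm{sign}(q(v')-q(v))$,
$$R(v')+\langle q(v'),v+\delta-v'\rangle\le R(v+\delta)\le R(v)+\langle q(v),\delta\rangle+\rho(a).$$
Rearranging gives
$$a\|q(v')-q(v)\|_1\le\mathcal D(v,v')+\rho(a).\tag{17}$$

By the definition of $h$,
$$\mathcal D(m(x_0),m(x_t))=h(x_0)-h(x_t)+\langle\nabla h(x_t),x_t-x_0\rangle.$$
The right side with $f$ in place of $h$ is at least $-\tau$. Adding the two and using (16),
$$\mathcal D(m(x_0),m(x_t))\le\Phi(x_0)-\Phi(x_t)+s\|\nabla\Phi(x_t)\|+\tau\le2KZ+\tau.$$
Apply (17) with $a=4K\tau$. Since $\rho(a)\le16K^2Lr^2$ by (14), we get
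$$\tau\|q_t-\bar q\|_1\le Z/2+5Lrs.\tag{18}$$

**Step 4: proof of (9).** By (15) and (18),
$$\Psi(x_K)\le\Phi(x_K)+\tau\|q_K-\bar q\|_1+Lr^2\le\Psi(x_0)-Z/2+Y+6Lrs.$$
Hence $\mathbb EZ\le2\mathbb E[\Psi(x_0)-\Psi(x_K)]+19Lrs$. Next,
$$g_t-\nabla\Phi(x_t)=\sum_i(q_{t,i}-\bar q_i)(\nabla\ell_i(x_t)-\nabla\ell_i(x_0))$$
has norm at most $Ls\|q_t-\bar q\|_1\le Z/s+10Lr$. With (16), this gives $\frac1K\sum_t\|g_t\|\le2Z/s+10Lr$. Taking expectations proves (9). ∎

### A.3 Proof of Theorem 1

Let $g$ be the vector $g_t$ attached to the sampled iterate $y_0$. Averaging (9) over the epochs and telescoping gives $\mathbb E\|g\|\le49Lr$.

Let $\hat y$ minimize $U(y)=\Psi(y)+\frac{3L}2\|y-y_0\|^2$, and put $a=\|\hat y-y_0\|$. From $U(\hat y)\le U(y_0)$ and (8) we get $La^2\le Lr^2+\|g\|a$, so $a\le r+\|g\|/L$. Since $\|\nabla\Psi(\hat y)\|=3La$,
$$\mathbb E\|\nabla\Psi(\hat y)\|\le150Lr=\epsilon/4.\tag{19}$$
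Also $a\le G/L$, because $\|\nabla\Psi\|\le G$.

The function $U_j$ is $4L$-strongly convex and satisfies $U\le U_j\le U+L\|\cdot-y_j\|^2$. Therefore
$$U(\hat y)+2L\|y_{j+1}-\hat y\|^2\le U_j(y_{j+1})+2L\|y_{j+1}-\hat y\|^2\le U_j(\hat y)\le U(\hat y)+L\|y_j-\hat y\|^2.$$
It follows that $\|y_J-\hat y\|\le b:=2^{-J/2}G/L$.

The loss vectors at $y_J$ and $\hat y$ differ by at most $Gb$ in each coordinate. By (17), their weights differ by at most $2\rho(Gb)/(Gb)$ in $\ell_1$ norm. Thus
$$\|\nabla\Psi(y_J)-\nabla\Psi(\hat y)\|\le Lb+2AG(Gb/\lambda)^{1/(\kappa-1)}.$$
This is at most $\epsilon/4$ for some $J=\mathcal O(\log(2+G/\epsilon+G^2/(\lambda L)))$. Together with (19), this proves the bound in expectation. Markov's inequality gives $\|\nabla\Psi(\hat y)\|\le3\epsilon/4$ with probability at least $2/3$, which proves the bound in probability.

An epoch uses at most $N+2K^2\le3N$ queries. The total is therefore $\mathcal O(N+NE/K)+NJ$. Finally,
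$$N/K\le2\sqrt N+N\min\{1,2/K_0\}=2\sqrt N+\mathcal O(N\mu).\qquad∎$$

### A.4 Proof of Lemma 3

**Part (i).** We have $\|\nabla S_t\|\le4$ and $\|\nabla^2S_t\|\le16$, so $a_t$ has bounded gradient and Hessian. The $W$-term of stage $t$ vanishes locally unless $\zeta_t\ge-2$. In that region $\|\nabla\zeta_t\|=\|z_t-u_t\|/\Lambda\le2$, and $\nabla^2\zeta_t=-I/\Lambda$ everywhere. So each summand of (11) has gradient and Hessian of norm $\mathcal O(1)$.

Fix $y$, and suppose that $b$ stages have $S_t(y)\ge1/2$. Each $S_t$ is the inner product of $\xi_t/\sqrt n$ with one common vector of norm at most one. Summing these keys and using separation gives $b^2/4\le b+b^2/8$, so $b\le8$.

Every other summand depends locally only on its own block $z_t$. Hence $\|\nabla F\|=\mathcal O(\sqrt T)$, $\|\nabla^2F\|=\mathcal O(1)$ and $\|\nabla_yF\|=\mathcal O(c_0)$. Fix $c_0\le1/25$ small enough that $\|\nabla_yF\|\le1/200$.

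Since $\zeta_t\le\Lambda/2$ and $0\le W(s)\le s_+$, we have $F(0)-\inf F\le5T(\Lambda/2+2)\le3T\Lambda$.

Each $\pi_t$ depends only on $z_t$, with gradient $\mathcal O(\Lambda^{-1})$ and Hessian $\mathcal O(\Lambda^{-2})$. Locally, at most one summand of (12) is non-zero. As a function of $\pi$, its coefficient has gradient and Hessian of norm $\mathcal O(1)$, uniformly in $T$. The chain rule and the block structure give the bounds on $\gamma_j$.

**Part (ii).** Suppose that $\|\nabla\Psi(x)\|\le c_0/8$. Then $\|\nabla_yP\|\le1/100$. By (D1) and part (i), the $z$-gradient of $P(y,\gamma(z))$ has norm $\mathcal O(1/\Lambda)$. This is at most $c_0/8$ once $\Lambda_0$ is large. Therefore, for every $t$,
$$\Big\|\frac{z_t}{\sqrt{1+\|z_t\|^2}}+5\Gamma(\zeta_t+3a_t-1)\frac{z_t-u_t}\Lambda\Big\|\le\frac14.\tag{20}$$

*Case 1: $\zeta_t+3a_t\ge2$.* The factor $\Gamma$ equals one, so (20) gives $\|z_t-u_t\|\le\Lambda/4$. Thus $\zeta_t\ge15\Lambda/32$ and $\pi_t=1$.

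*Case 2: $\zeta_t+3a_t<2$.* Here $\pi_t=0$, and we claim that $a_t<1$. Otherwise $\zeta_t<-1$, and
$$\frac{\langle z_t,z_t-u_t\rangle}\Lambda=\frac{\|z_t\|^2}{2\Lambda}-\zeta_t>0.$$
Taking the inner product with $z_t$ in (20) then gives $\|z_t\|/\sqrt{1+\|z_t\|^2}\le1/4$, so $\|z_t\|\le1/3$. But this implies $\zeta_t\ge-\frac13-\frac1{18\Lambda}>-1$, a contradiction.

In particular $\pi\in\{0,1\}^T$. If some stage is in Case 2, let $t$ be the first one. Then $\gamma(z)=\xi_t$, and (D2) gives $S_t\ge0.9\tanh2-0.1>3/4$. So $a_t=1$, which is impossible in Case 2. All stages are therefore in Case 1, and $\zeta_T\ge15\Lambda/32>1$. ∎

### A.5 Proof of Lemma 4

Draw all keys and targets independently, uniformly from $\{\pm1\}^n$ and from the sphere of radius $\Lambda$. Fix the algorithm's random seed, and treat its output as one more query. For $n\ge16$, the queries fit into $T$ consecutive phases of $\lfloor n/4\rfloor$ queries each.

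Define $\ell_i^{(t)}$ from (13) by replacing both $\pi_{t'}$ and the $W$-term of stage $t'$ by zero, for all $t'\ge t$. Every non-zero summand of (12) then has $t(b)\le t$. So the whole function $\ell_i^{(t)}$ is determined by the keys and targets of the stages before $t$, together with the single bit $\xi_{t,j(i)}$.

Consider the simulated run that answers the queries of phase $t$ using $\ell_i^{(t)}$. Call such a query *good* if $S_{t'}<1/2$ and $\zeta_{t'}<1$ for all $t'\ge t$. Near a good query, $\ell_i^{(t)}=\ell_i$. By induction, if all simulated queries are good, the real and simulated runs coincide.

Fix a simulated query in phase $t$. Condition on the data of the earlier stages and on the bits of $\xi_t$ used so far. This determines the query point. The remaining bits and targets are still independent and uniform. Let $t'\ge t$.

- At most $n/4$ bits of $\xi_{t'}$ have been exposed, and they contribute at most $1/4$ to $S_{t'}$. Hoeffding's inequality gives $\Pr(S_{t'}\ge1/2)\le e^{-n/32}$.

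- If $\zeta_{t'}\ge1$, then $z_{t'}\ne0$ and
$$\langle z_{t'},u_{t'}/\Lambda\rangle\ge1+\frac{\|z_{t'}\|^2}{2\Lambda}\ge\sqrt{2/\Lambda}\,\|z_{t'}\|.$$
For a uniform unit vector in $\mathbb R^D$ and $0\le a<1$, a fixed coordinate is at least $a$ with probability at most $e^{-Da^2/2}$ (Ball, 1997, Lemma 2.2). So this event has probability at most $e^{-D/\Lambda}\le e^{-n}$.

By Hoeffding's inequality again, the keys fail to be separated with probability at most $T^2e^{-n/128}$. The total probability of a bad query or of non-separation is thus at most $2nT^2e^{-n/128}$, which is at most $1/4$ for large $C$.

This holds for every seed. Averaging shows that some fixed choice of separated keys and targets has the stated property. ∎

### A.6 Proof of Theorem 2

Constants in this section may depend on $\psi$.

**Rescaling.** Suppose that normalized losses $\tilde\ell_i$ of the form (13) are $\tilde L$-smooth. Put
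$$\epsilon_0=\frac{c_0}8,\qquad\delta=\frac{\tilde L\epsilon}{L\epsilon_0},\qquad\alpha=\frac{\tilde L\epsilon^2}{L\epsilon_0^2},\qquad\tilde\lambda=\frac\lambda\alpha.$$
The losses $\alpha\tilde\ell_i(x/\delta)$ are $L$-smooth. Their objective with penalty $\lambda$ is $\alpha\tilde\Psi(x/\delta)$, where $\tilde\Psi$ uses penalty $\tilde\lambda$. Values scale by $\alpha$, and gradients scale by $\epsilon/\epsilon_0$.

By Lemmas 3 and 4, any decoder for the penalty $\tilde\lambda$ therefore gives $\mathcal C\ge nT/8$, provided that the rescaled instance satisfies Assumptions 1 and 2. Below, $R$ and $\rho$ use the penalty $\tilde\lambda$.

#### A.6.1 Part (a)

**Construction.** Set
$$\Lambda=\max\{\Lambda_0,\ \omega_0^{-1/2},\ (B\tilde\lambda)^{1/(2\kappa)}\},\qquad\omega=\Lambda^{-2},\qquad H=2\sqrt n\,\Lambda^2,$$
and take $\beta,\bar\beta$ from (6).

Let $\nu=\lfloor N/(4n)\rfloor$, so that $\nu\ge N/(8n)$. For each $j\le n$, reserve $\nu$ *plus* samples and $\nu$ *minus* samples with $j(i)=j$. They form a fraction $\varsigma=2n\nu/N\le1/2$ of the data. Call the other samples *neutral*.

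The number $1+\varsigma(1-\phi(\beta))/(1-\varsigma)$ lies between $\phi(0)$ and $\phi(\bar\beta)$. Hence some $\beta'\in[-B,B]$ satisfies
$$\varsigma\phi(\beta)+(1-\varsigma)\phi(\beta')=1.\tag{21}$$

Let $\theta(s)=\int_0^s\Gamma(4-|u|)\,du$. This function is odd and non-decreasing, satisfies $|\theta|\le4$, and equals $s$ on $[-3,3]$. Define
$$V(y)=\sum_jW(|y_j|-1),\qquad v_j=H^2\,\theta\Big(\frac{y_j-\gamma_j/\sqrt n}H\Big).$$
Set $\chi_i=V+\tilde\lambda\beta\pm v_j$ on the plus and minus samples of index $j$, and $\chi_i=V+\tilde\lambda\beta'$ on the neutral samples.

**Verification of (D1).** By (3), for some real $\eta$ the rescaled weights $Nq_i$ are
$$w_j^\pm=\phi(\beta\pm v_j/\tilde\lambda-\eta)$$
on the plus and minus samples, and $\phi(\beta'-\eta)$ on the neutral ones. We have
$$\partial_{y_j}P=\partial_jV+\frac{H\nu}N\,\theta'\Big(\frac{y_j-\gamma_j/\sqrt n}H\Big)(w_j^+-w_j^-).$$
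The first term vanishes for $|y_j|\le1$. For $|y_j|>1$, each term is zero or has the sign of $y_j$. So the two terms never cancel.

Suppose that $\|\nabla_yP\|\le1/100$. Since $|\partial_jV|=1$ for $|y_j|\ge2$, every $|y_j|$ is less than $2$. All arguments of $\theta$ are then in its linear range, and
$$\frac{H\nu}N\|w^+-w^-\|\le\frac1{100}.$$
As $\partial_{\gamma_j}P=-\frac{H\nu}{N\sqrt n}(w_j^+-w_j^-)$, Cauchy–Schwarz proves (D1). It also gives
$$\sum_j|w_j^+-w_j^-|\le\frac{N\sqrt n}{100H\nu}\le\frac{n\omega}{25}.\tag{22}$$

**Verification of (D2).** Let $I=\{j:|y_j-\gamma_j/\sqrt n|\ge1/(2\sqrt n)\}$. For $j\in I$, the choice of $\Lambda$ gives $|v_j|\ge\Lambda^2\ge\tilde\lambda B\omega^{\kappa-1}$. There are two cases.

- If $\eta\le0$, the neutral weights are at least $\phi(\beta')$, so (21) gives $\sum_j(w_j^++w_j^-)\le2n\phi(\beta)$. By (6), $\max\{w_j^+,w_j^-\}\ge\phi(\beta)+\omega\mathbf 1_{j\in I}$.

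- If $\eta>0$, the same reasoning gives $\sum_j(w_j^++w_j^-)\ge2n\phi(\beta)$ and $\min\{w_j^+,w_j^-\}\le\phi(\beta)-\omega\mathbf 1_{j\in I}$.

Since $|a-b|=2\max\{a,b\}-(a+b)=(a+b)-2\min\{a,b\}$, both cases yield
$$\sum_j|w_j^+-w_j^-|\ge2\omega|I|.$$
By (22), $|I|\le n/50$. If $\gamma\in\{\pm1\}^n$, every $j\notin I$ has $\gamma_jy_j\ge1/(2\sqrt n)$. This proves (D2).

**Smoothness.** By Lemma 3(i), the Hessian of $v_j$ as a function of $x$ has norm
$$\mathcal O(1)+\mathcal O\big(H\|\nabla^2\gamma_j\|/\sqrt n\big)=\mathcal O(1).$$
The Hessians of $F$ and $V$ are also $\mathcal O(1)$. So $\tilde L$ can be taken to be a universal constant, independent of $\tilde\lambda$ and $\Lambda$. Consequently $\alpha=\Theta(\epsilon^2/L)$ and $\Lambda=\Theta(1/\mu)$.

**Initial gap.** Let $P_0$ be the value of $R$ when $V$ and all $v_j$ are zero. At that loss vector the plus and minus weights are equal, so the linear term in the $v_j$ vanishes. Convexity and $V\ge0$ then give $P\ge P_0$ everywhere.

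At $x=0$ we have $V=0$ and $|v_j|=2\Lambda^2$, so $P\le P_0+\rho(2\Lambda^2)$. If $\Lambda=(B\tilde\lambda)^{1/(2\kappa)}$, then $\rho(2\Lambda^2)\le2^pAB^{p-1}$. Otherwise $\Lambda$ is a constant and $\rho(2\Lambda^2)\le4\Lambda^2$.

The normalized gap is therefore at most $C'T\Lambda$ for a constant $C'$. Take $T=\lfloor\Delta/(C'\alpha\Lambda)\rfloor$. Since $\mu E\ge C$, we have $T\ge1$ and $T=\Theta(\mu E)$. The assumption on $n$ then implies the hypothesis of Lemma 4.

**Lipschitz and variance bounds.** The normalized gradients have norm $\mathcal O(\sqrt T+H)$. At every point, any two normalized losses differ by at most $8H^2+2B\tilde\lambda$. After rescaling, the squared Lipschitz constant is $\mathcal O(\Delta L+n\epsilon^2\mu^{-4})$. The losses differ by $\mathcal O(\lambda+n\epsilon^2\mu^{-4}/L)$, which also bounds their standard deviation.

By (10), Assumptions 1 and 2 hold. Hence $\mathcal C\ge nT/8=\Omega(n\mu E)$. ∎

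#### A.6.2 Part (b)

Take $n=N$, $j(i)=i$, $\Lambda=\Lambda_0$ and
$$\chi_i(y,\gamma_i)=\sum_j\log\cosh y_j-4\sqrt N\,\gamma_i\tanh y_i.$$
The losses (13) are $\tilde L$-smooth with $\tilde L=\Theta(\sqrt N)$, so $\alpha=\Theta(\sqrt N\epsilon^2/L)$.

Any two losses differ by at most $8\sqrt N$. The hypothesis $N\mu^2\le c<1$ forces $\mu<1$, so
$$8\sqrt N/\tilde\lambda=\mathcal O(N\mu^{2\kappa})=\mathcal O(c).$$
For small $c$, equation (3) and the continuity of $\phi$ at $0$ give $Nq_i\in[1/2,2]$ everywhere.

Write $s_i=\tanh y_i$ and
$$d_i:=\partial_{y_i}P=s_i-4\sqrt Nq_i\gamma_i(1-s_i^2).$$
Suppose that $\|d\|\le1/100$. Then $|s_i|\le8/\sqrt N+|d_i|$, so $\|s\|\le9$. Therefore $\|\nabla_\gamma P\|_1=4\sqrt N\sum_iq_i|s_i|\le72$, which is (D1).

All but at most $N/10$ indices have $|d_i|\le1/(2\sqrt N)$. For these indices $s_i^2\le81/N\le1/2$, since $N$ exceeds a large constant. If $\gamma_i=\pm1$, it follows that
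$$\gamma_is_i\ge\frac1{\sqrt N}-\frac1{2\sqrt N}=\frac1{2\sqrt N}.$$
Since $y_i$ has the sign of $s_i$ and $|y_i|\ge|s_i|$, (D2) holds.

At $x=0$ we have $P=0$. Everywhere, $R$ is at least the mean and $\log\cosh y_j\ge s_j^2/2$, so $P\ge\|s\|^2/2-4\|s\|\ge-8$. The normalized gap is thus $\mathcal O(T)$. Since $E\ge C\sqrt N$, we can choose an integer $T=\Theta(E/\sqrt N)$, with $T\ge1$, that makes the rescaled gap at most $\Delta$.

After rescaling, the squared Lipschitz constant is $\mathcal O(\epsilon^2(T+N))=\mathcal O(\Delta L+N\epsilon^2)$, and the losses differ by $\mathcal O(N\epsilon^2/L)$. Assumptions 1 and 2 hold, and $\mathcal C\ge NT/8=\Omega(\sqrt NE)$. ∎

### A.7 Proofs of Corollaries 1 and 2

Let $c$ be the constant of Theorem 2. All upper bounds come from Theorem 1.

**Corollary 1.** If $N\mu^2\le c$, then $\sqrt N+N\mu=\Theta(\sqrt N)$, and Theorem 2(b) applies. Otherwise $\sqrt N+N\mu=\Theta(N\mu)$, and Theorem 2(a) applies with $n=\lfloor N/4\rfloor$. In each case the hypotheses hold once the constant of the corollary is large enough.

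**Corollary 2.** In parts (i) and (ii), the logarithmic term of Theorem 1 is $\mathcal O(N\log(1/\epsilon))=\mathcal O(\sqrt N\epsilon^{-2})$. Also $E/\sqrt N\to\infty$ as $\epsilon\to0$. We use the same two cases, and only the thresholds on $G$ and $\sigma$ remain to be checked.

For Theorem 2(b), the thresholds are constants because $N\epsilon^2\le1$. For Theorem 2(a), we check each part.

(i) Here $\mu^4=\epsilon^2/\lambda$. The case $N\mu^2>c$ gives $\lambda\le N^2\epsilon^2/c^2$. Hence $\lambda\le N\lambda=N\epsilon^2\mu^{-4}\le N^3\epsilon^2/c^2\le1/c^2$.

(ii) Here $\mu=\epsilon^{1/k}$ and $\lambda=1$, so $N\epsilon^2\mu^{-4}\le1$.

(iii) Apply Theorem 2(a) with $n=\lfloor\epsilon^{-2+4/k}/4\rfloor$. For small $\epsilon$ its hypotheses hold with constant $G$ and $\sigma$, and it gives
$$\mathcal C=\Omega\big(\epsilon^{-2+4/k}\cdot\epsilon^{1/k}\cdot\epsilon^{-2}\big)=\Omega(\epsilon^{-4+5/k}).\qquad∎$$
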